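# A Short Proof of the KL Robust Satisficing Reformulation and Its Finite-Sample Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust satisficing seeks a decision whose expected loss exceeds a target as slowly as possible when the data distribution moves away from a reference. For the Kullback–Leibler divergence, Yan, Zhou and Guo showed that this requirement is equivalent to one exponential-moment constraint, and that its solutions satisfy a finite-sample guarantee under the true distribution. Their argument uses convex duality and a concentration theorem of Canonne, Sun and Suresh, whose proof rests on Poisson sampling and a coupling. We give a short, self-contained proof of both statements that needs none of these tools. The reformulation follows from $\log t\le t-1$, by an argument that is classical in substance. The new simplification is in the guarantee, which we obtain from the Chernoff and Hoeffding bounds, with a strictly smaller radius for every sample size.

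## 1 Introduction

A model fitted by empirical risk minimization can perform badly when the empirical distribution misrepresents the true one. Distributionally robust optimization responds by minimizing the worst expected loss over a ball of distributions. Robust satisficing [10] fixes a loss target instead, and minimizes the rate at which the target may be exceeded as the distribution moves away from the data.

Yan, Zhou and Guo [12] study the Kullback–Leibler robust satisficing (KL-RS) model for general losses. They label no single theorem as the main one. We take their main result to be the reformulation of the model [12, Theorem 3.1] together with its finite-sample guarantee [12, Theorem 3.5], and we prove both in full.

Nearly all of the difficulty lies in the guarantee. Its proof in [12] is brief only because it quotes a concentration theorem for the Laplace estimator [3], to which the guarantee is equivalent (Appendix A.5). A simpler proof must therefore simplify that theorem.

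### 1.1 Contribution

(*i*). We prove the reformulation in a few lines, without multipliers, conjugate functions or an exchange of infimum and supremum. The proof includes the boundary case $\lambda=0$. It is simpler than the proof in [12], but we do not claim that this part alone improves on the textbook argument.

(*ii*). We prove the finite-sample guarantee directly for the multinomial counts. The divergence is written as a sum over the support points, each term is truncated and split into two monotone pieces, and Hoeffding's bound is applied twice. Poisson sampling is not used, so the longest part of the earlier proof, the comparison of Poisson and multinomial expectations, disappears.

(*iii*). The shorter proof gives a stronger bound. The leading constant falls from $6$ to $4\sqrt2$, and the terms $311/N$ and $160K/N^{3/2}$ are removed.

### 1.2 Related Work

The reformulation is a form of the Gibbs, or Donsker–Varadhan, variational principle; see [5, Proposition 1.4.2] and [2, Section 4.9]. Our argument is the usual proof of Gibbs' inequality, applied to unnormalized weights.

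The closest work on the guarantee is that of Canonne, Sun and Suresh [3], which contains the only earlier proof of the concentration theorem that we know. We take from it the coordinatewise decomposition, the quadratic upper bound on each term, and the idea of truncating at the squared logarithm. That proof makes the counts independent by using a Poisson number of samples. It must then compare the two expected divergences, through a coupling and inverse-moment estimates, and transfer the tail bound back. The transfer multiplies the failure probability by $3\sqrt N$, a factor that we do not see accounted for in the last step of the arXiv version. None of these steps arises here.

The other ingredient comes from Agrawal [1], who split the summands into monotone pieces to study the divergence in the opposite direction, $D_{KL}(\hat{\mathbb P}\Vert\mathbb P^*)$. The split allows one to use negative association of multinomial counts [9], under which Hoeffding's bound remains valid [4]. We reprove the special case needed. Our contribution is to observe that this split is compatible with the truncation of [3], and to supply a short one-coordinate estimate that recovers the stated constant.

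Han, Jana and Wu [6, Lemma 17] and Mourtada [11] give other high-probability bounds for the Laplace estimator, the latter with the optimal dependence on the confidence level. Those bounds are not centered at the expected divergence and do not imply the guarantee considered here.

## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$, and logarithms are natural. The loss $l(\theta,z)$ is real-valued, the parameter set $\Theta$ is arbitrary, and $\tau\in\mathbb R$ is the target. The data are $N\ge1$ independent draws from $\mathbb P^*$, with empirical distribution $\hat{\mathbb P}$. The symbols $\Pr$ and $\mathbb E$ without a subscript refer to the draw of the data.

**Kullback–Leibler divergence.** Let $\mathbb Q$ have finite support and masses $q_i>0$. A distribution $\mathbb P\ll\mathbb Q$ is a probability vector $(p_i)$ on that support, and

$$D_{KL}(\mathbb P\Vert\mathbb Q)=\sum_{i:\,p_i>0}p_i\log\frac{p_i}{q_i}.$$

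**Tilted loss.** For a function $u$ with values $u_i$ on the support of $\mathbb Q$, put

$$R^{\mathbb Q}_\lambda(u)=\lambda\log\sum_i q_i e^{u_i/\lambda}\quad(\lambda>0),\qquad R^{\mathbb Q}_0(u)=\max_i u_i .$$

The second expression is the limit of the first as $\lambda\downarrow0$.

**Standard inequalities.** The proofs of our theorems quote only two facts.

- *Chernoff's bounds* [8, Theorem 2.1]. If $X$ is binomial with mean $m>0$, then for $t\ge0$,
$$\Pr(X\le m-t)\le e^{-t^2/(2m)},\qquad \Pr(X\ge m+t)\le e^{-t^2/(2(m+t))}.\tag{1}$$
- *Hoeffding's lemma* [7]. If $0\le V\le B$, then $\mathbb E e^{s(V-\mathbb EV)}\le e^{s^2B^2/8}$ for all $s>0$.

## 3 KL Divergence based Robust Satisficing Model

### 3.1 Problem Formulation and Guarantees

The KL-RS model with a finitely supported reference distribution $\mathbb Q$ is

$$\min_{\theta\in\Theta,\ \lambda\ge0}\ \lambda\qquad\text{s.t.}\quad \mathbb E_{\mathbb P}[l(\theta,\tilde z)]\le\tau+\lambda D_{KL}(\mathbb P\Vert\mathbb Q)\quad\forall\,\mathbb P\ll\mathbb Q.\tag{2}$$

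Its constraints can be replaced by a single one. All proofs are in Appendix A.

**Theorem 1.** *For every real function $u$ on the support of $\mathbb Q$, every $\tau\in\mathbb R$ and every $\lambda\ge0$,*

$$\mathbb E_{\mathbb P}[u]\le\tau+\lambda D_{KL}(\mathbb P\Vert\mathbb Q)\ \ \forall\,\mathbb P\ll\mathbb Q\qquad\Longleftrightarrow\qquad R^{\mathbb Q}_\lambda(u)\le\tau .$$

*Hence (2) has the same feasible set, value and optimal solutions as the problem of minimizing $\lambda$ subject to $R^{\mathbb Q}_\lambda(l(\theta,\cdot))\le\tau$.*

The case $\mathbb Q=\hat{\mathbb P}$ is [12, Theorem 3.1].

**Finite-sample guarantee.** Suppose that $\mathbb P^*$ is supported on $K$ points, labeled by $[K]$, with masses $p_k>0$. Let $X_k$ be the number of draws equal to $k$. The Laplace smoothing $\hat{\mathbb P}^l$ gives the point $k$ mass $(X_k+1)/(N+K)$. For $\delta\in(0,1)$, define

$$r_0=\mathbb E\big[D_{KL}(\mathbb P^*\Vert\hat{\mathbb P}^l)\big]+\frac{4\sqrt2\,\sqrt{K\log^5(4K/\delta)}}{N}.$$

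**Theorem 2.** *With probability at least $1-\delta$, we have $D_{KL}(\mathbb P^*\Vert\hat{\mathbb P}^l)\le r_0$. On this event, every feasible solution $(\theta,\lambda)$ of (2) with $\mathbb Q=\hat{\mathbb P}^l$, and in particular every optimal one, satisfies*

$$\mathbb E_{\mathbb P^*}[l(\theta,\tilde z)]\le\tau+\lambda r_0 .$$

The radius in [12, Theorem 3.5] is

$$r=\mathbb E\big[D_{KL}(\mathbb P^*\Vert\hat{\mathbb P}^l)\big]+\frac{6\sqrt{K\log^5(4K/\delta)}+311}{N}+\frac{160K}{N^{3/2}}\;>\;r_0 .$$

Theorem 2 therefore gives the strict inequality $\mathbb E_{\mathbb P^*}[l(\theta,\tilde z)]<\tau+\lambda r$ stated there whenever $\lambda>0$. At $\lambda=0$ only the weak inequality can hold in general, as the loss $l\equiv\tau$ shows. The proof in [12] also concludes with the weak inequality.

### 3.2 Hierarchical KL-RS

Suppose that each observation carries a group label $\tilde g$. Write $\mathbb P_{\tilde g}$ for the distribution of the label and $\mathbb P_{\tilde z|g}$ for the distribution within group $g$. The hierarchical model of [12] minimizes a weighted sum of $\lambda_1,\lambda_2\ge0$ subject to

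$$\mathbb E_{\mathbb P}[l(\theta,\tilde z)]\le\tau+\lambda_1D_{KL}(\mathbb P_{\tilde g}\Vert\hat{\mathbb P}_{\tilde g})+\lambda_2\,\mathbb E_{\mathbb P_{\tilde g}}D_{KL}(\mathbb P_{\tilde z|\tilde g}\Vert\hat{\mathbb P}_{\tilde z|\tilde g})\quad\forall\,\mathbb P\ll\hat{\mathbb P}.\tag{3}$$

As in [12, Theorem 3.6], its reformulation follows by using Theorem 1 once at each level.

**Corollary 3.** *Let $v(g)=R^{\hat{\mathbb P}_{\tilde z|g}}_{\lambda_2}(l(\theta,\cdot))$. Then (3) holds if and only if $R^{\hat{\mathbb P}_{\tilde g}}_{\lambda_1}(v)\le\tau$.*

## 4 Conclusion

The KL-RS reformulation and its finite-sample guarantee follow from elementary inequalities. The dependence among the counts does no harm once each summand is split into monotone pieces. The two lower-order terms in the earlier radius were the cost of removing that dependence by Poisson sampling.

## Appendix A. Technical Results and Proofs

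### A.1 Proof of Theorem 1

For $\lambda=0$, both sides say that every $u_i$ is at most $\tau$.

For $\lambda>0$, put $w_i=q_ie^{(u_i-\tau)/\lambda}$ and $W=\sum_iw_i$. The right side says that $W\le1$. The left side, divided by $\lambda$, says that

$$S(p):=\sum_{i:\,p_i>0}p_i\log\frac{w_i}{p_i}\le0\quad\text{for every probability vector }p.$$

The inequality $\log t\le t-1$ gives $S(p)\le W-1$, which proves "$\Leftarrow$". The identity $S(w/W)=\log W$ proves "$\Rightarrow$". ∎

### A.2 Hoeffding's Bound for Counts

The following lemma is known [4, 9]. We include its proof to keep the argument self-contained.

**Lemma 4.** *Let $K\ge2$ and $B,L>0$. Let $f_1,\dots,f_K:\{0,\dots,N\}\to[0,B]$ be all nondecreasing or all nonincreasing. With probability at least $1-e^{-L}$,*

$$\sum_k\big(f_k(X_k)-\mathbb Ef_k(X_k)\big)\le B\sqrt{KL/2}.$$

*Proof.* Fix $s>0$ and put $\varphi_k(x)=e^{s(f_k(x)-\mathbb Ef_k(X_k))}$. Given $X_k=x$, the other counts come from $N-x$ independent draws conditioned to avoid $k$. An additional draw cannot lower any count. Hence

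$$\psi_k(x)=\mathbb E\Big[\prod_{j<k}\varphi_j(X_j)\ \Big|\ X_k=x\Big]$$

is monotone in the direction opposite to $\varphi_k$, that is, $(\varphi_k(x)-\varphi_k(x'))(\psi_k(x)-\psi_k(x'))\le0$ for all $x,x'$. Averaging over two independent copies of $X_k$ gives

$$\mathbb E\prod_{j\le k}\varphi_j(X_j)=\mathbb E[\varphi_k(X_k)\psi_k(X_k)]\le\mathbb E\varphi_k(X_k)\cdot\mathbb E\prod_{j<k}\varphi_j(X_j).$$

By induction and Hoeffding's lemma, $\mathbb E\prod_k\varphi_k(X_k)\le e^{Ks^2B^2/8}$. Markov's inequality with $s=4t/(KB^2)$ shows that the sum in the lemma exceeds $t>0$ with probability at most $e^{-2t^2/(KB^2)}$. Take $t=B\sqrt{KL/2}$. ∎

### A.3 Proof of Theorem 2

The second assertion follows from the first by taking $\mathbb P=\mathbb P^*$ in (2). For $K=1$ the divergence is zero, so let $K\ge2$. Write

$$D=D_{KL}(\mathbb P^*\Vert\hat{\mathbb P}^l),\qquad m_k=Np_k,\qquad L=\log(4K/\delta)>1,\qquad B=4L^2 .$$

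**Step 1: write the divergence as a sum.** For $x\ge0$, with $y=x+1$, define

$$h_k(x)=y-m_k+m_k\log\frac{m_k}{y}.$$

Since $\sum_k(X_k+1-m_k)=K$, we have

$$H:=\sum_kh_k(X_k)=ND+K-N\log(1+K/N).$$

Thus $H-\mathbb EH=N(D-\mathbb ED)$. Applying $\log t\le t-1$ at $t=y/m_k$ and at $t=m_k/y$ gives

$$0\le h_k(x)\le\frac{(y-m_k)^2}{y}.\tag{4}$$

**Step 2: each term is at most $B$ with probability at least $1-2e^{-L}$.** Drop the index $k$ and put $Y=X+1$. By (1), each of the inequalities

$$m-X\le\sqrt{2Lm},\qquad X-m\le\sqrt{2LX}$$

fails with probability at most $e^{-L}$. For the second, failure means that $X-m$ exceeds the positive root $t$ of $t^2=2L(m+t)$. Suppose that both hold.

- If $Y>m$, then Cauchy–Schwarz gives $(Y-m)^2\le(1+\sqrt{2LX})^2\le(1+2L)Y\le4L^2Y$.
- If $Y\le m$, then $m-X\le\sqrt{2Lm}\le L+m/2$, so $m\le2X+2L\le2LY$. Hence $(m-Y)^2\le2Lm\le4L^2Y$.

In both cases (4) gives $h(X)\le B$.

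**Step 3: truncate and split.** Define

$$f_k^-(x)=\min\{h_k(x),B\}\,\mathbf 1\{x+1\le m_k\},\qquad f_k^+(x)=\min\{h_k(x),B\}\,\mathbf 1\{x+1>m_k\}.$$

Both functions take values in $[0,B]$. Since $h_k'(x)=1-m_k/(x+1)$, each $f_k^-$ is nonincreasing and each $f_k^+$ is nondecreasing. Put $F^\pm=\sum_kf_k^\pm(X_k)$. Then $F^-+F^+\le H$ always, with equality when every $h_k(X_k)\le B$.

Apply Step 2 to all $K$ terms, and Lemma 4 to $F^-$ and to $F^+$. Outside an event of probability at most $(2K+2)e^{-L}\le4Ke^{-L}=\delta$,

$$H=F^-+F^+\le\mathbb EF^-+\mathbb EF^++2B\sqrt{KL/2}\le\mathbb EH+4\sqrt2\,\sqrt{KL^5}.$$

By Step 1, this is the inequality $D\le r_0$. ∎

### A.4 Proof of Corollary 3

Within group $g$, Theorem 1 with target $v(g)$ gives

$$\mathbb E_{\mathbb P_{\tilde z|g}}[l(\theta,\tilde z)]-\lambda_2D_{KL}(\mathbb P_{\tilde z|g}\Vert\hat{\mathbb P}_{\tilde z|g})\le v(g).$$

Equality is attained. If $\lambda_2>0$, take the vector $w$ of Appendix A.1, for which $W=1$. If $\lambda_2=0$, take a point mass at a largest loss.

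The conditional distributions can be chosen independently of one another and of the marginal. So (3) holds exactly when $\mathbb E_{\mathbb P_{\tilde g}}[v]\le\tau+\lambda_1D_{KL}(\mathbb P_{\tilde g}\Vert\hat{\mathbb P}_{\tilde g})$ for all $\mathbb P_{\tilde g}\ll\hat{\mathbb P}_{\tilde g}$. A second application of Theorem 1 completes the proof. ∎

### A.5 Equivalence of the Guarantee and the Concentration Bound

This observation supports the claim in Section 1 and is not used in the proofs above. Fix $r\ge0$, and let $D$ be as in Appendix A.3. On the event $D\le r$, the guarantee with radius $r$ holds for every loss. We give a loss for which the optimal solution violates it whenever $D>r$.

Let $\Theta$ be the finite set of possible values $q$ of $\hat{\mathbb P}^l$ with $D_{KL}(\mathbb P^*\Vert q)>r$. If this set is empty, there is nothing to show. Otherwise take $l(q,k)=\log(p_k/q_k)$ and $\tau=0$. When $D>r$, the pair $(\hat{\mathbb P}^l,1)$ is feasible by Theorem 1, so the optimal value satisfies $\lambda^*\le1$. But every $q\in\Theta$ has true expected loss $D_{KL}(\mathbb P^*\Vert q)>r\ge\tau+\lambda^*r$.

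## Appendix B. Limitations

Our claim to improve on the simplest proof known to us concerns Theorem 2. For Theorem 1 taken alone, we match the classical argument and do not improve on it.

We do not reprove the two asymptotic statements of [12]. The discrete one, Theorem 3.3 there, is already an immediate consequence of the classical chi-squared limit.

The continuous one, Theorem 3.4 there, is stated for every feasible solution, and it is false when $\theta$ may depend on the sample. Let $\mathbb P^*$ be uniform on $[0,1]$, let $\Theta=\{1,2,\dots\}$, and take $l(\theta,z)=\sin^2(\pi\theta z)$, $\tau=1/4$ and $r=1/8$. By Dirichlet's simultaneous approximation theorem, for every sample $z_1,\dots,z_N$ some $\theta\in\Theta$ puts each $\theta z_i$ within $1/6$ of an integer. All sample losses are then at most $1/4$, so $(\theta,\lambda)$ is feasible with $\lambda=1$. Its true expected loss is $1/2>\tau+\lambda r$, so the asserted event has probability zero. The asserted lower bound, with loss bound $C=1$ and $K=16$, is at least $\Pr(\chi^2_{15}\le N/8)$, which tends to $1$. That statement therefore needs an additional hypothesis, such as a restriction on the loss class.
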